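\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bo}{\mathbf o}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}

\title{Sharp conditions for the dispersive and star ordering of order statistics under the proportional odds model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a heterogeneous sample from the proportional odds (PO) model with a homogeneous sample having odds ratio $\alpha$, for a baseline with decreasing failure rate (DFR). When the samples share an Archimedean survival copula whose generator $\varphi$ has $\varphi/\varphi'$ concave, we give a sufficient condition for the dispersive order between the minimums. It is weaker than the arithmetic mean condition of Panja, Kundu and Pradhan, and it needs neither their log-convexity of $\varphi$ nor their restriction $\alpha\le1$. For $\alpha\le1$ it is the best condition valid over their class of generators. For Clayton copulas with positive parameter we find the exact condition under which the minimums are ordered for all DFR baselines. For independent samples we find the exact condition for every order statistic. The same results hold for the star order when the baseline hazard rate $r$ has $xr(x)$ decreasing.
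\end{abstract}

\section{Introduction}
Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of random variables (r.v.'s) $X_1,\dots,X_n$, $n\ge2$. If the $X_i$ are component lifetimes, then $X_{k:n}$ is the lifetime of a system that stops at the $k$th failure. The cases $k=1$ and $k=n$ are the series and the parallel system. Systems with unlike components are hard to analyse, so it is useful to know which homogeneous systems bound their variability.

Let $S$ and $T$ be r.v.'s with quantile functions $Q_S$ and $Q_T$. Following \citet{shaked}, $S$ is smaller than $T$ in the
\begin{enumerate}
\item[(i)] dispersive order ($S\le_{disp}T$) if $Q_T-Q_S$ is increasing on $(0,1)$;
\item[(ii)] star order ($S\le_\star T$), for positive r.v.'s, if $Q_T/Q_S$ is increasing on $(0,1)$.
\end{enumerate}
The first order compares variability and the second compares skewness. Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense. For independent exponential samples, \citet{bon} characterized when the heterogeneous $k$th order statistic is stochastically larger than the homogeneous one, and \citet{yu} did the same for the dispersive order.

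The proportional odds (PO) model \citep{benn,marsh} with baseline distribution function $F$ and odds ratio $\alpha>0$ has survival function
\begin{equation}\label{po}
\frac{\alpha\bar F(x)}{1-(1-\alpha)\bar F(x)}=\frac1{1+\omega(x)/\alpha},
\qquad\text{where }\bar F=1-F,\quad \omega=F/\bar F .
\end{equation}
We assume that $F$ is continuous with support $[l,\infty)$ for some real $l$. It has decreasing failure rate (DFR) if $-\log\bar F$ is concave on $[l,\infty)$, that is, if its hazard rate $r$ is decreasing there. By the exponential baseline we mean $\bar F(x)=e^{-x}$, $x\ge0$.

An Archimedean copula has the form $\varphi(\sum_i\phi(v_i))$. Its generator $\varphi$ is continuous, decreasing and convex, with $\varphi(0)=1$ and $\varphi(\infty)=0$, and $\phi=\varphi^{-1}$ on $(0,1]$; see \citet{nel}. We consider generators that define an $n$-dimensional copula and are differentiable on $\{t>0:\varphi(t)>0\}$. All conditions on $\varphi/\varphi'$ refer to this interval. We write $X\sim PO(\bar F,\ba,\varphi)$ if $X=(X_1,\dots,X_n)$ has this survival copula and $X_i$ follows (\ref{po}) with odds ratio $\alpha_i>0$. For proportional hazards samples with Archimedean dependence, dispersive comparisons of extremes are due to \citet{lif} and \citet{fang}.

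For the PO model, magnitude orders between sample extremes were studied by \citet{kundu} and \citet{panja21}. The recent papers of \citet{arab} and \citet{torrado} treat more general systems and marginals in the usual stochastic order. The closest work to ours, and the strongest result on our question that we know of, is the main theorem of \citet{panja}. Let $A$, $G$ and $H$ be the arithmetic, geometric and harmonic means of $\alpha_1,\dots,\alpha_n$, and let $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf1,\varphi)$. They proved that $X_{1:n}\le_{disp}Y_{1:n}$ if $F$ is DFR, $\varphi$ is log-convex, $\varphi/\varphi'$ is concave and
\begin{equation}\label{old}
A\le\alpha\le1 .
\end{equation}

We show that, for the same $F$ and $\varphi$, condition (\ref{old}) can be weakened to
\begin{equation}\label{new}
\frac1\alpha\le1+\frac{1-A}{G}\quad\text{if }A\le1,\qquad\qquad
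\frac1\alpha\le1+\frac{1-A}{H}\quad\text{if }A>1 .
\end{equation}
The first condition is the best possible for this class of generators. In the second, $H$ cannot be replaced by a power mean of higher order for all $n$. Both are cases of Theorem~\ref{main}, which does not assume log-convexity. For Clayton copulas with positive parameter we obtain the exact condition for all $\alpha>0$. For independent samples we go beyond the minimum: for every $k$ we determine exactly when $X_{k:n}\le_{disp}Y_{k:n}$ holds for all DFR baselines, and exactly when the reverse order holds.

Section 2 deals with minimums of dependent samples, and Section 3 with arbitrary order statistics of independent samples. Section 4 contains examples, and Section 5 concludes.

\section{Dispersive and star ordering of minimums of dependent PO samples}

We first reduce the dispersive order to an inequality that does not involve the baseline. For a differentiable function $W$ on $(0,\infty)$ put
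\[
D_W(y)=(1+y)W'(y)-W(y).
\]
Part (i) below is a form of the known fact that increasing convex maps preserve the dispersive order when the usual stochastic order holds in the same direction \citep[Section 3.B]{shaked}.

\begin{lem}\label{red}
Let $W:[0,\infty)\to[1,\infty)$ be an increasing bijection, differentiable on $(0,\infty)$. Let $S,T$ be continuous r.v.'s with values in $[l,\infty)$, the support of $S$ being an interval that starts at $l$. Suppose that
\begin{equation}\label{link}
\omega(T)\overset{d}{=}\alpha\{W(\omega(S))-1\}.
\end{equation}
\begin{enumerate}
\item[(i)] Let $F$ be DFR. If $D_W\ge1/\alpha-1$ on $(0,\infty)$, then $S\le_{disp}T$. If $D_W\le1/\alpha-1$ on $(0,\infty)$, then $S\ge_{disp}T$.
\item[(ii)] If the baseline is exponential, $S$ has support $[0,\infty)$ and $S\le_{disp}T$, then $D_W\ge1/\alpha-1$ on $(0,\infty)$.
\item[(iii)] If $W'(0+)$ exists, then $S\le_{disp}T$ implies $\alpha W'(0+)\ge1$, and $S\ge_{disp}T$ implies $\alpha W'(0+)\le1$.
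\end{enumerate}
\end{lem}
\begin{pf}
Let $R=-\log\bar F=\log(1+\omega)$ on $[l,\infty)$, and define
\begin{equation}\label{psi}
\Psi(t)=\log\{1-\alpha+\alpha W(e^t-1)\},\qquad \chi=R^{-1}\circ\Psi\circ R .
\end{equation}
By (\ref{link}), $Q_T=\chi\circ Q_S$. Hence $S\le_{disp}T$ (respectively $S\ge_{disp}T$) if and only if $\chi(x)-x$ is increasing (respectively decreasing) on the support of $S$. Also $\Psi(0)=0$, and with $y=e^t-1$,
\[
\Psi'(t)-1=\frac{\alpha D_W(y)-(1-\alpha)}{1-\alpha+\alpha W(y)} .
\]
For the exponential baseline $\chi=\Psi$, which proves (ii).

If $D_W\ge1/\alpha-1$ and $0\le s<t$, then $\Psi(s)\ge s$ and $\Psi(t)-\Psi(s)\ge t-s$. For DFR $F$ the function $R^{-1}$ is increasing and convex, so
\[
R^{-1}(\Psi(t))-R^{-1}(\Psi(s))\ge R^{-1}(t)-R^{-1}(s).
\]
Thus $\chi(x)-x$ is increasing. If $D_W\le1/\alpha-1$, all these inequalities are reversed. This proves (i).

Finally, $\chi(l)=l$. So $S\le_{disp}T$ gives $\chi(x)\ge x$ near $l$, that is, $\alpha(W(y)-1)\ge y$ for small $y$. The order $S\ge_{disp}T$ gives the opposite inequality. Dividing by $y$ and letting $y\downarrow0$ proves (iii).
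\end{pf}

For a concave $W$, the infimum of $D_W$ can be read from the asymptote of $W$.

\begin{lem}\label{asy}
Let $W$ be concave and differentiable on $(0,\infty)$, with $W(y)=(y+L)/M+o(1)$ as $y\to\infty$, where $M>0$. Then $W'(y)\ge1/M$ and $W(y)-yW'(y)\le L/M$ for all $y>0$. Moreover, $D_W$ is decreasing, with limit $(1-L)/M$ at infinity.
\end{lem}
\begin{pf}
The function $\varepsilon(y)=W(y)-(y+L)/M$ is concave and tends to $0$. Hence $\varepsilon'\ge0$ and $\varepsilon\le0$, which gives the two inequalities. Also
$0\le y\varepsilon'(y)\le2\{\varepsilon(y)-\varepsilon(y/2)\}\to0$, which gives the limit of $D_W$. For $y<z$, concavity yields $W(z)-W(y)\ge(z-y)W'(z)$, and therefore $D_W(z)-D_W(y)\le(1+y)\{W'(z)-W'(y)\}\le0$.
\end{pf}

To state the main theorem, put $K=-\varphi/\varphi'>0$. Concavity of $\varphi/\varphi'$ means that $K$ is convex, and we then write $K'$ for its right derivative. Since $K/\varphi=-1/\varphi'$ is increasing, we always have $K'\ge-1$. Further, $\varphi$ is log-convex if and only if $K'\ge0$, and $1/\varphi$ is concave if and only if $K'\ge1$. For $-1\le\theta\le1$ define the power mean and the Lehmer mean
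\[
M_\theta=\Big(\avg\alpha_i^{-\theta}\Big)^{-1/\theta},\qquad
L_\theta=\frac{\sum_{i=1}^n\alpha_i^{1-\theta}}{\sum_{i=1}^n\alpha_i^{-\theta}} .
\]
Power means of order zero are geometric means. Thus $M_0=G$, $L_0=A$ and $M_1=L_1=H$. We have
\begin{equation}\label{means}
H\le M_\theta\le L_\theta .
\end{equation}
Both inequalities are instances of the power mean inequality. For the second, note that $M_\theta$ and $L_\theta$ are the means of orders $\theta$ and $1$ with weights proportional to $\alpha_i^{-\theta}$.

The next theorem applies to every generator with $\varphi/\varphi'$ concave, since $\theta=-1$ is always allowed.

\begin{thm}\label{main}
Let $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf1,\varphi)$, where $F$ is DFR and $\varphi/\varphi'$ is concave. Let $\theta\in[-1,1]$ satisfy $K'\ge\theta$. Then $X_{1:n}\le_{disp}Y_{1:n}$ in each of the following cases:
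\begin{enumerate}
\item[(i)] $L_\theta\le1$ and $\dfrac1\alpha\le1+\dfrac{1-L_\theta}{M_\theta}$;
\item[(ii)] $L_\theta>1$ and $\dfrac1\alpha\le1+\dfrac{1-L_\theta}{H}$.
\end{enumerate}
\end{thm}
\begin{pf}
Write $L=L_\theta$, $M=M_\theta$, $g(u)=\phi(1/u)$ for $u\ge1$, and $u_i=1+y/\alpha_i$. Define $W=W(y)$ by
\begin{equation}\label{W}
g(W)=\avg g(u_i).
\end{equation}
Then $W$ is an increasing bijection of $[0,\infty)$ onto $[1,\infty)$, differentiable for $y>0$. Moreover,
\[
P(\omega(X_{1:n})>y)=\varphi\big(ng(W(y))\big),\qquad
P(\omega(Y_{1:n})>y)=\varphi\big(ng(1+y/\alpha)\big).
\]
So Lemma~\ref{red} applies with $S=X_{1:n}$ and $T=Y_{1:n}$. It suffices to show that $D_W\ge(1-L)/M$ when $L\le1$, and that $D_W\ge(1-L)/H$ when $L>1$.

Put $\kappa(u)=ug'(u)$ and $\vartheta(u)=K'(g(u))$ for $u>1$. The function $\vartheta$ is increasing and $\vartheta\ge\theta$. Differentiating $\varphi(g(u))=1/u$ gives
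\begin{equation}\label{ode}
\kappa(u)=K(g(u)).
\end{equation}
Hence $\kappa$ and $g'$ are locally Lipschitz, and their right derivatives satisfy
\begin{equation}\label{elast}
u\kappa'(u)=\vartheta(u)\kappa(u),\qquad ug''(u)=(\vartheta(u)-1)g'(u).
\end{equation}

\emph{Step 1: comparison with a power mean.} We use the inequalities of Jensen and Chebyshev, as \citet{panja} do, but we compare $W$ with
\begin{equation}\label{V}
V(y)=\Big(\avg u_i^\theta\Big)^{1/\theta}
\end{equation}
instead of with the homogeneous sample. By (\ref{W}), (\ref{ode}) and the convexity of $K$, we have $\kappa(W)\le\avg\kappa(u_i)$. By (\ref{elast}), $\kappa(u)u^{-\theta}$ is increasing. So the numbers $\kappa(u_i)u_i^{-\theta}$ and $1/(y+\alpha_i)$ both decrease with $\alpha_i$. Differentiating (\ref{W}) and applying Chebyshev's inequality with weights $u_i^\theta$, we get
\[
\frac{W'}{W}=\frac{\sum_i\kappa(u_i)/(y+\alpha_i)}{n\kappa(W)}
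\ge\frac{\sum_i\kappa(u_i)/(y+\alpha_i)}{\sum_i\kappa(u_i)}
\ge\frac{\sum_iu_i^\theta/(y+\alpha_i)}{\sum_iu_i^\theta}=\frac{V'}{V}.
\]
As $W(0)=V(0)=1$, it follows that $W\ge V$.

Power means of order at most $1$ are concave, so $V$ is concave. Writing $u_i=(y/\alpha_i)(1+\alpha_i/y)$ shows that $V(y)=(y+L)/M+O(1/y)$. By Lemma~\ref{asy}, $D_V\ge(1-L)/M$. If $L\le1$, this bound is nonnegative, and so
\[
D_W\ge\frac WV\,D_V\ge\frac{1-L}{M}.
\]
This proves case (i). For any $L$, Lemma~\ref{asy} also gives $V-yV'\le L/M\le LV'$. Therefore
\begin{equation}\label{slope}
(y+L)W'(y)\ge W(y).
\end{equation}
In this step we used only that $g$ satisfies (\ref{ode}) for a positive convex $K$ with $K'\ge\theta$.

\emph{Step 2: a bound on the tangent lines of $W$.} We claim that, for every $y>0$,
\begin{equation}\label{icpt}
W(y)-yW'(y)\le L/H .
\end{equation}
Let $c=\inf\{u>1:\vartheta(u)\ge1\}\in[1,\infty]$. By (\ref{elast}), $g$ is concave to the left of $c$ and convex to the right of $c$. With $B(u)=(u-1)g'(u)$, differentiation of (\ref{W}) gives
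\begin{equation}\label{B}
g'(W)\,yW'=\avg B(u_i).
\end{equation}
Fix $y>0$ and suppose first that $W>c$. We have $B'=(1+b)g'$, where $b(u)=(1-1/u)(\vartheta(u)-1)$. Since $\vartheta(W)\ge1$, we have $b(u)\le b(W)$ for $u\le W$ and $b(u)\ge b(W)$ for $u\ge W$. So $B(u)-(1+b(W))g(u)$ is smallest at $u=W$. Averaging over $u=u_i$ and using (\ref{W}) gives $\avg B(u_i)\ge B(W)$. By (\ref{B}), $yW'\ge W-1$, and (\ref{icpt}) follows from (\ref{means}).

Suppose next that $W\le c$, so that $c>1$. Let $\tilde g=g$ up to $c$, and let $\tilde g$ follow the tangent of $g$ at $c$ beyond that point. If $c=\infty$, let $\tilde g=g$. Then $\tilde g$ is concave. It satisfies (\ref{ode}) with the function that equals $K$ up to $g(c)$ and has slope $1$ afterwards, and this function is convex with slope at least $\theta$. Define $\widetilde W$ by (\ref{W}) with $\tilde g$ in place of $g$. Then (\ref{slope}) holds for $\widetilde W$, and concavity of $\tilde g$ gives $\widetilde W\le\avg u_i=1+y/H$. Hence, by (\ref{means}),
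\begin{equation}\label{cap}
\widetilde W-y\widetilde W'\le\frac{L\,\widetilde W}{y+L}\le\frac LH\cdot\frac{y+H}{y+L}\le\frac LH .
\end{equation}
The function $\delta=g-\tilde g$ is convex and vanishes up to $c$, so $0\le\delta(u)\le(u-1)\delta'(u)$. Since $\tilde g(W)=g(W)$, we have $\avg\delta(u_i)=\tilde g(W)-\tilde g(\widetilde W)$. In particular $\widetilde W\le W$. By concavity,
\[
\tilde g'(\widetilde W)\ge g'(W)\quad\text{and}\quad \avg\delta(u_i)\ge g'(W)(W-\widetilde W).
\]
Applying (\ref{B}) to both $g$ and $\tilde g$, we obtain
\[
g'(W)\,yW'=\tilde g'(\widetilde W)\,y\widetilde W'+\avg(u_i-1)\delta'(u_i)
\ge g'(W)\big(y\widetilde W'+W-\widetilde W\big).
\]
Thus $W-yW'\le\widetilde W-y\widetilde W'$, and (\ref{cap}) proves (\ref{icpt}).

\emph{Step 3: the case $L>1$.} By (\ref{slope}) and (\ref{icpt}),
\[
D_W=\frac1L\{(y+L)W'-W\}+\Big(1-\frac1L\Big)\{yW'-W\}\ge-\Big(1-\frac1L\Big)\frac LH=\frac{1-L}{H}.
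\]
This proves case (ii).
\end{pf}

\begin{remark}\normalfont
For log-convex $\varphi$ we may take $\theta=0$, which gives (\ref{new}). This contains the theorem of \citet{panja}: under (\ref{old}),
\[
1+\frac{1-A}{G}\ge1+\frac{1-A}{A}=\frac1A\ge\frac1\alpha .
\]
The first inequality is strict when $A<1$ and the $\alpha_i$ are not all equal. The gain can be an arbitrarily large factor. For $\ba=(\epsilon,1)$ with $\epsilon\downarrow0$, condition (\ref{old}) needs $\alpha>1/2$, whereas the least $\alpha$ allowed by (\ref{new}) is asymptotic to $2\sqrt\epsilon$.
\end{remark}

The next theorem gives necessary and sufficient conditions for two classes of generators. Together they cover all Clayton copulas with positive parameter.

\begin{thm}\label{exact}
Let $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf1,\varphi)$.
\begin{enumerate}
\item[(i)] Let $\varphi(t)=(1+\theta t)^{-1/\theta}$ with $0\le\theta\le1$, where $\theta=0$ means $\varphi(t)=e^{-t}$. If
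\begin{equation}\label{clay}
\frac1\alpha\le1+\frac{1-L_\theta}{M_\theta},
\end{equation}
then $X_{1:n}\le_{disp}Y_{1:n}$ for every DFR baseline. Otherwise this order fails for the exponential baseline.
\item[(ii)] Let $\varphi/\varphi'$ and $1/\varphi$ be concave, and let $F$ be any DFR baseline. Then $X_{1:n}\le_{disp}Y_{1:n}$ if and only if $\alpha\ge H$.
\end{enumerate}
\end{thm}
\begin{pf}
In (i), the function $W$ of (\ref{W}) is the function $V$ of (\ref{V}). By Lemma~\ref{asy}, $\inf D_W=(1-L_\theta)/M_\theta$. Since $\varphi>0$, the support of $X_{1:n}$ is $[l,\infty)$. Now apply Lemma~\ref{red}(i) and (ii).

In (ii) we may take $\theta=1$ in Theorem~\ref{main}, and both of its cases reduce to $\alpha\ge H$. For the converse, note that $K$ is increasing, so $K(0+)$ is finite. If $K(0+)$ were zero, convexity would give $K(t)\le Ct$ near $0$ for some $C$. This contradicts $\int_0^t ds/K(s)=-\log\varphi(t)<\infty$. Thus $0<g'(1+)<\infty$ by (\ref{ode}), and
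\[
W'(y)=\avg\frac{g'(u_i)}{\alpha_i\,g'(W)}\longrightarrow\frac1H\qquad(y\downarrow0).
\]
Lemma~\ref{red}(iii) shows that $\alpha\ge H$ is necessary.
\end{pf}

The generator in Theorem~\ref{exact}(i) has $K(t)=1+\theta t$. So case (i) of Theorem~\ref{main} is the best possible for each $\theta\in[0,1]$ and each $\ba$ with $L_\theta\le1$. In particular, the range $\alpha\le1$ considered by \citet{panja} is settled for their class.

\begin{coro}\label{iff}
Fix $\ba$ and $0<\alpha\le1$. The order $X_{1:n}\le_{disp}Y_{1:n}$ holds for all DFR baselines and all log-convex generators with $\varphi/\varphi'$ concave if and only if
\[
A-G+\frac G\alpha\le1 .
\]
\end{coro}
\begin{pf}
This is (\ref{clay}) with $\theta=0$, so it is necessary by Theorem~\ref{exact}(i). Since $\alpha\le1$, it implies $A\le1$, and Theorem~\ref{main}(i) shows that it is sufficient.
\end{pf}

It is natural to ask whether $G$ can also be used in (\ref{new}) when $A>1$. The next counterexample rules out every power mean of order greater than $-1$.

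\begin{counterexample}\normalfont
Fix $0<p<\theta<1$ and take the Clayton generator with parameter $\theta$. It is log-convex and $\varphi/\varphi'$ is affine. Choose $a>2$ with $2^{1/\theta}(1/2-1/a)>1$. Let $\alpha_1=\dots=\alpha_{n-1}=a$, $\alpha_n=an^{-1/\theta}$ and $\alpha=2a$. As $n\to\infty$,
\[
A\to a,\qquad M_p\to a,\qquad M_\theta\to2^{-1/\theta}a,\qquad L_\theta\to a/2 .
\]
For large $n$ we therefore have $A>1$ and $1/\alpha\le1+(1-A)/M_p$, while the right side of (\ref{clay}) is negative. By Theorem~\ref{exact}(i), $X_{1:n}\le_{disp}Y_{1:n}$ fails for the exponential baseline. So $H$ cannot be replaced in (\ref{new}) by $M_p$, the power mean of order $-p$, or by any larger mean.
\end{counterexample}

The remaining assumption on the generator cannot simply be omitted, even when $\varphi$ is log-convex.

\begin{counterexample}\normalfont
Take the exponential baseline and the Gumbel generator $\varphi(t)=\exp(-t^{1/\gamma})$, $\gamma>1$. Then $\log W$ is the power mean of order $\gamma$ of the numbers $\log u_i=\log y-\log\alpha_i+O(1/y)$. Suppose that $\sigma^2=\avg\log^2(\alpha_i/G)>0$. With $t=\log(1+y)$, Taylor expansion gives
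\[
\Psi(t)-t=\log\frac\alpha G+\frac{(\gamma-1)\sigma^2}{2\log y}+O\Big(\frac1{\log^2y}\Big)\qquad(y\to\infty)
\]
for the function $\Psi$ of (\ref{psi}). Thus $\Psi(t)-t$ approaches its limit from above and is not increasing. So $X_{1:n}\le_{disp}Y_{1:n}$ fails for every $\alpha>0$.
\end{counterexample}

We turn to the star order. Call a baseline DPFR (decreasing proportional failure rate) if $l>0$ and it has a hazard rate $r$ with $xr(x)$ decreasing on $(l,\infty)$. For such baselines \citet{panja} proved $X_{1:n}\le_\star Y_{1:n}$ under (\ref{old}) and their two assumptions on $\varphi$.

\begin{thm}\label{star}
Theorems~\ref{main} and \ref{exact} and Corollary~\ref{iff} remain true when $\le_{disp}$ is replaced by $\le_\star$, DFR by DPFR, and the exponential baseline by $\bar F(x)=1/x$, $x\ge1$.
\end{thm}
\begin{pf}
By definition, $S\le_\star T$ if and only if $\log S\le_{disp}\log T$. The logarithms of the observations follow the PO model with the same odds ratios and copula, and with baseline survival function $\bar F(e^s)$. Its hazard rate is $e^sr(e^s)$. So it is DFR exactly when $F$ is DPFR, and it is exponential when $\bar F(x)=1/x$.
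\end{pf}

\section{Dispersive and star ordering of order statistics of independent PO samples}

In this section, except in Counterexample~\ref{dep}, each sample consists of independent r.v.'s. Fix $1\le k\le n$ and put $m=n-k+1$. Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$ and with $e_j=0$ if $j$ exceeds the number of variables. If $n$ independent events have odds $\bo=(o_1,\dots,o_n)\in(0,\infty)^n$, then at least $k$ of them occur with probability
\[
h(\bo)=\frac{\sum_{j\ge k}e_j(\bo)}{\prod_{i=1}^n(1+o_i)} .
\]
The function $h$ is smooth and has positive partial derivatives. So the equation $h(\Phi(\bo)\mathbf1)=h(\bo)$ defines a smooth function $\Phi$, strictly increasing in each variable, with
\begin{equation}\label{between}
\min_io_i\le\Phi(\bo)\le\max_io_i .
\end{equation}

In general $\Phi$ has no closed form. We prove that it is concave by equalizing two coordinates at a time, a classical device for sums of Bernoulli variables \citep{hoef}. Here the step is chosen so that it is concave and leaves $h$ unchanged. We use the theorem of \citet{marcus} that $e_j/e_{j-1}$ is concave on $(0,\infty)^N$ for $1\le j\le N$.

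\begin{lem}\label{conc}
The function $\Phi$ is concave on $(0,\infty)^n$.
\end{lem}
\begin{pf}
For $k=1$ we have $\Phi(\bo)=\prod_i(1+o_i)^{1/n}-1$, which is concave. Let $k\ge2$. For $a,b>0$ and $s\ge0$ put
\[
\mu_s(a,b)=\frac{2ab+s(a+b)}{a+b+2s}
=\min_{\xi\in\mathbb R}\Big\{\frac{(1+\xi)^2}{2}\,a+\frac{(1-\xi)^2}{2}\,b+\xi^2s\Big\}.
\]
The second expression shows that $\mu_s(a,b)$ is concave and increasing in $(a,b,s)$. The first shows that $\mu_s(a,b)+s$ is the harmonic mean of $a+s$ and $b+s$. In particular,
\begin{equation}\label{mu}
\min(a,b)\le\mu_s(a,b)\le(a+b)/2 .
\end{equation}

For $i\ne j$, let $\bo'$ be $\bo$ without the coordinates $i$ and $j$, and put $\rho=e_{k-1}(\bo')/e_{k-2}(\bo')$. If $k=n$, then $\rho=0$. Otherwise $\rho$ is concave by the Marcus--Lopes theorem. It is also increasing in each variable, because a nonnegative concave function on a half-line $(0,\infty)$ is increasing. Let $U_{ij}$ be the map of $(0,\infty)^n$ into itself that replaces $(o_i,o_j)$ by
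\[
\big(\mu_\rho(o_i,o_j),\ \mu_1(o_i,o_j)\big)
\]
and keeps the other coordinates. Every coordinate of $U_{ij}$ is concave and increasing. The same is therefore true of every finite composition of such maps.

\emph{The maps $U_{ij}$ preserve $\Phi$.} Let $N$ count the events other than $i$ and $j$ that occur. Then $\rho=P(N=k-1)/P(N=k-2)$. Conditioning on $N$ gives
\[
h(\bo)=P(N\ge k-1)+P(N=k-2)\,J(o_i,o_j),\qquad J(a,b)=\frac{ab-\rho}{(1+a)(1+b)} .
\]
With $\zeta(a)=(a+\rho)/(a+1)$, direct multiplication shows that
\[
\rho+(1-\rho)J(a,b)=\zeta(a)\zeta(b).
\]
Since $\zeta(a)$ is affine in $1/(a+1)$, the number $\zeta(\mu_1(a,b))$ is the arithmetic mean of $\zeta(a)$ and $\zeta(b)$. Since $1/\zeta(a)$ is affine in $1/(a+\rho)$, the number $\zeta(\mu_\rho(a,b))$ is their harmonic mean. The product of these two means is $\zeta(a)\zeta(b)$. Hence $J(\mu_\rho(a,b),\mu_1(a,b))=J(a,b)$ for $\rho\ne1$, and by continuity for $\rho=1$. Thus $h\circ U_{ij}=h$, and so $\Phi\circ U_{ij}=\Phi$.

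\emph{The maps $U_{ij}$ can bring the coordinates together.} Call $d=\max_io_i-\min_io_i$ the spread of $\bo$. By (\ref{mu}), no $U_{ij}$ raises the largest coordinate or lowers the smallest. Let $o_i$ be a smallest coordinate, let $o^*$ be the largest value, and apply $U_{ij}$ for all $j\ne i$ in turn. By (\ref{mu}) and induction, the two coordinates produced at the $\nu$th step are at most $o^*-2^{-\nu}d$. After these $n-1$ steps the spread is at most $(1-2^{1-n})d$. Repeating the procedure makes it as small as we wish.

Now let $\bo=\lambda\mathbf v+(1-\lambda)\mathbf w$, where $\mathbf v,\mathbf w\in(0,\infty)^n$ and $0<\lambda<1$, and let $\epsilon>0$. Choose a composition that reduces the spread of $\mathbf v$ below $\epsilon$. Follow it by one that does the same for the image of $\mathbf w$, and then by one that does the same for the image of $\bo$. Spreads never increase, so the resulting composition gives all three points a spread below $\epsilon$. Let $f$ be its first coordinate, a concave function. By (\ref{between}) and the invariance of $\Phi$, we have $|f-\Phi|\le\epsilon$ at $\mathbf v$, $\mathbf w$ and $\bo$. Therefore
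\[
\Phi(\bo)\ge\lambda\Phi(\mathbf v)+(1-\lambda)\Phi(\mathbf w)-2\epsilon .
\]
Letting $\epsilon\downarrow0$ completes the proof.
\end{pf}

The next theorem gives the exact conditions for the dispersive order in both directions. Define
\begin{gather*}
M^{(k)}=\left(\frac{e_m(\ba)}{\binom nm}\right)^{1/m},\qquad
H^{(k)}=\left(\frac{e_k(1/\alpha_1,\dots,1/\alpha_n)}{\binom nk}\right)^{-1/k},\\
L^{(k)}=\frac1m\left(e_1(\ba)-\frac{e_{m+1}(\ba)}{e_m(\ba)}\right)-\frac{k-1}{m+1}\,M^{(k)} .
\end{gather*}
For $k=1$ these are $G$, $H$ and $A$, respectively. The mean $1/H^{(k)}$ is the one that \citet{bon} and \citet{yu} found for exponential samples with rates $1/\alpha_i$.

\begin{thm}\label{allk}
Let $X_1,\dots,X_n$ be independent PO r.v.'s with baseline $F$ and odds ratios $\alpha_1,\dots,\alpha_n$. Let $Y_1,\dots,Y_n$ be independent PO r.v.'s with baseline $F$ and common odds ratio $\alpha>0$. Let $1\le k\le n$.
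\begin{enumerate}
\item[(i)] If
\begin{equation}\label{condk}
\frac1\alpha\le1+\frac{1-L^{(k)}}{M^{(k)}},
\end{equation}
then $X_{k:n}\le_{disp}Y_{k:n}$ for every DFR baseline. Otherwise this order fails for the exponential baseline.
\item[(ii)] For any DFR baseline, $X_{k:n}\ge_{disp}Y_{k:n}$ if and only if $\alpha\le H^{(k)}$.
\end{enumerate}
\end{thm}
\begin{pf}
Put $\tau(y)=\Phi(y/\alpha_1,\dots,y/\alpha_n)$ for $y>0$, $\tau(0)=0$, and $W=1+\tau$. We have
\[
P(\omega(X_{k:n})\le y)=h(\tau(y)\mathbf1),\qquad P(\omega(Y_{k:n})\le y)=h((y/\alpha)\mathbf1).
\]
So Lemma~\ref{red} applies with $S=X_{k:n}$ and $T=Y_{k:n}$, and $S$ has support $[l,\infty)$. By Lemma~\ref{conc}, $W$ is concave.

We find the asymptote of $W$. Fewer than $k$ components have failed exactly when at least $m$ survive. Hence, as $y\to\infty$,
\[
1-h(y/\alpha_1,\dots,y/\alpha_n)=\frac{\sum_{j\ge m}e_j(\ba)y^{-j}}{\prod_i(1+\alpha_i/y)}
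=\frac{e_m(\ba)}{y^m}\Big(1-\frac Cy+O(y^{-2})\Big),
\]
where $C=e_1(\ba)-e_{m+1}(\ba)/e_m(\ba)$. The case $\ba=\mathbf1$ of this expansion is
\[
1-h(\tau\mathbf1)=\binom nm\frac1{\tau^m}\Big(1-\frac{m(n+1)}{(m+1)\tau}+O(\tau^{-2})\Big).
\]
The left sides agree at $\tau=\tau(y)$, which is of order $y$ by (\ref{between}). Dividing by $\binom nm$ and raising to the power $-1/m$, we obtain
\[
\tau(y)+\frac{n+1}{m+1}=\frac{y+C/m}{M^{(k)}}+O(1/y).
\]
Since $(n+1)/(m+1)=1+(k-1)/(m+1)$, this says that $W(y)=(y+L^{(k)})/M^{(k)}+O(1/y)$. By Lemma~\ref{asy}, $D_W$ is decreasing with infimum $(1-L^{(k)})/M^{(k)}$. Part (i) now follows from Lemma~\ref{red}(i) and (ii).

As $y\downarrow0$, the equation defining $\tau$ gives $\binom nk\tau(y)^k\sim e_k(1/\alpha_1,\dots,1/\alpha_n)y^k$. As $W$ is concave, it follows that $W'(0+)=1/H^{(k)}$. Thus $\sup D_W=D_W(0+)=1/H^{(k)}-1$, and part (ii) follows from Lemma~\ref{red}(i) and (iii).
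\end{pf}

Taking logarithms, as in the proof of Theorem~\ref{star}, gives the star order version.

\begin{coro}
Theorem~\ref{allk} remains true when the dispersive order is replaced by the star order, DFR by DPFR, and the exponential baseline by $\bar F(x)=1/x$, $x\ge1$.
\end{coro}

One might hope to extend Theorem~\ref{allk}(i), perhaps with a larger threshold for $\alpha$, to all the survival copulas of Theorem~\ref{main}. This is impossible already for $n=k=2$.

\begin{counterexample}\label{dep}\normalfont
Let $\varphi(t)=1/\log_2(t+2)$. Then $K(t)=(t+2)\log(t+2)$ is convex and $K'>1$. Take the exponential baseline, $\ba=(1/2,1)$, $X\sim PO(\bar F,\ba,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf1,\varphi)$. Put
\[
q(u,v)=\frac1u+\frac1v-\frac1{\log_2(2^u+2^v-2)} .
\]
Then $P(\omega(X_{2:2})>y)=q(1+2y,1+y)$, and (\ref{link}) holds for the maximums with $W$ defined by $q(W,W)=q(1+2y,1+y)$. For large arguments,
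\[
1/q(1+2y,1+y)=1+y+o(1),\qquad 1/q(u,u)=u-1+o(1).
\]
So $W(y)=y+2+o(1)$. With $t=\log(1+y)$, we get from (\ref{psi})
\[
e^{\Psi(t)-t}=\frac{1-\alpha+\alpha W(y)}{1+y}=\alpha+\frac{1+o(1)}{1+y}.
\]
This approaches its limit from above, so $X_{2:2}\le_{disp}Y_{2:2}$ fails for every $\alpha>0$.
\end{counterexample}

\section{Examples}
The first example compares Theorems~\ref{main} and \ref{exact} with condition (\ref{old}).

\begin{example}\normalfont
Let $F$ be DFR and $\ba=(0.34,0.65,1.23)$, the vector used in the first example of \citet{panja}. Condition (\ref{old}) is $0.74\le\alpha\le1$. For every generator in their class, (\ref{new}) gives $X_{1:3}\le_{disp}Y_{1:3}$ for all $\alpha\ge G/(1-A+G)\approx0.7136$. Their particular generator is $\varphi(t)=5/\log(t+e^5)$, for which $K'(t)=1+\log(t+e^5)>1$. By Theorem~\ref{exact}(ii), the order then holds if and only if $\alpha\ge H\approx0.5668$.
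\end{example}

The next example concerns odds ratios above one.

\begin{example}\normalfont
Let $\ba=(1,2)$. By (\ref{new}), $X_{1:2}\le_{disp}Y_{1:2}$ holds for $\alpha\ge8/5$, for every DFR baseline and every log-convex generator with $\varphi/\varphi'$ concave. For independent samples with the exponential baseline, the exact threshold is $1/(1-2^{-3/2})\approx1.547$.

\citet{panja} observed numerically that the order fails for independent samples with $\ba=(7,25,100)$, $\alpha=44$ and a DFR Weibull baseline. Here $A-G>1$, so the right side of (\ref{clay}) is negative for $\theta=0$. With the exponential baseline the order thus fails for every $\alpha$. Under a Clayton copula with parameter at least $1$ and any DFR baseline, it holds exactly for $\alpha\ge H=140/9$.
\end{example}

The next example uses a generator that is not log-convex.

\begin{example}\normalfont
Let $n=2$ and take the Ali--Mikhail--Haq generator $\varphi(t)=2/(e^t+1)$. Then $K(t)=1+e^{-t}$ is convex and strictly decreasing. For $\ba=(1/2,1)$ and $\theta=-1$ we have $M_\theta=3/4$ and $L_\theta=5/6$. By Theorem~\ref{main}(i), $X_{1:2}\le_{disp}Y_{1:2}$ for every DFR baseline and every $\alpha\ge9/11$.
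\end{example}

The last example applies Theorem~\ref{allk}.

\begin{example}\normalfont
Take independent samples with $\ba=(1/4,1/2,1)$. The table gives the exact ranges of $\alpha$ in which each order holds for all DFR baselines, rounded for $k=2$.
\begin{center}
\begin{tabular}{ccc}
\hline
$k$ & $X_{k:3}\ge_{disp}Y_{k:3}$ & $X_{k:3}\le_{disp}Y_{k:3}$\\
\hline
1 & $\alpha\le3/7$ & $\alpha\ge6/11$\\
2 & $\alpha\le0.4629$ & $\alpha\ge0.5893$\\
3 & $\alpha\le1/2$ & $\alpha\ge7/11$\\
\hline
\end{tabular}
\end{center}
The arithmetic mean $7/12\approx0.5833$ is more than is needed for $k=1$, and it is too small for $k=2$ and $k=3$.
\end{example}

\section{Conclusion}
For DFR baselines and Archimedean survival copulas with $\varphi/\varphi'$ concave, we proved the dispersive order between PO minimums without log-convexity of $\varphi$ and without the restriction $\alpha\le1$. We found the exact condition for the order to hold for all DFR baselines in three settings: uniformly over the class of \citet{panja} when $\alpha\le1$; for the generators of Theorem~\ref{exact}; and for every order statistic of independent samples. The same conditions govern the star order for DPFR baselines.

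For a general generator, case (ii) of Theorem~\ref{main} is only a sufficient condition, and we claim no optimality for $\theta<0$. We have not determined the best condition over the class of \citet{panja} when $A>1$, or which Archimedean copulas admit an analogue of Theorem~\ref{allk} for $k\ge2$.

\end{document}
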